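\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,mathtools}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\d{{\rm d}}
\def\gE{\gamma_{\rm E}}
\def\E{\mathbb{E}}
\def\A{\mathcal{A}}

\begin{document}
\title{Stored information vs.\ entropy production in autonomous sensory networks:\\ a logarithmic law and its exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The rate of mutual information between the time series of a sensor and that of its environment is not bounded by the entropy production rate $\sigma$. We study how much information about the external trajectory a sensor can keep in its state. We consider finite bipartite networks in a steady state, driven without back-action by a finite irreducible Markovian environment that switches with mean rate $\gamma$. For two external states, the information stored per unit time about a long time window is at most $(\gamma/2)\ln(1+\sigma/\gamma)$, whatever the size and the rates of the network. For any environment of this class, the optimum over all networks, whose size may grow with the window, is $\gamma H+(\gamma/2)\ln(\kappa\sigma/\gamma)+o(1)$ as $\sigma\to\infty$. Here $H$ is the entropy per switch of the sequence of external states, and $\kappa=e^{2+2\gE}/16\pi\simeq0.466$, with Euler's constant $\gE$, is universal. In this limit, each further bit per switch quadruples the minimal dissipation. We also show that the known linear bound cannot be approached in any fixed environment of this class, and that a logarithmic upper bound persists for stationary non-Markovian environments with sufficiently regular sojourn times.
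\end{abstract}

\maketitle

\section{Introduction}

Much of what a cell can learn about its surroundings lies in the timing of events, such as how long a ligand stays bound or how long a stimulus lasts. The biochemical networks that register these events consume free energy \cite{lan,mehta}. One would therefore like to know the largest rate at which information can be gathered with a given budget.

Barato, Hartich and Seifert \cite{bhs} posed this question for the rate of mutual information between the external and the internal time series \cite{tostevin,bhs2}. They found that this rate can exceed the entropy production $\sigma$, and that it can be positive even in equilibrium. They concluded that no universal thermodynamic bound on it should be expected. A time series, however, is available only to an observer who has a clock and a memory. In an autonomous system both must be part of the network, and their operation contributes to $\sigma$. What such a system has at its disposal is the information that its present state holds about the past of the environment.

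Several bounds in this direction are known. Dissipation bounds the nonpredictive information \cite{still} and the learning rate \cite{learning,horowitz}. Closest to our subject, Bo, Del Giudice and Celani \cite{bo} showed that the information a memory holds about the last $T$ time units of its input, beyond the present input, is at most $\sigma T$. Freitas, Harunari and Esposito \cite{freitas} recently bounded the information per use of a slowly switched channel by the entropy produced. These bounds are linear in the dissipation, like Landauer's. Other trade-offs concern the accuracy of a concentration estimate \cite{lang,harvey} or the lag of an output \cite{chen}. To our knowledge, not even the order of growth with $\sigma$ of the optimal rate of storing information has been determined.

Here we determine this rate, up to an error that vanishes for large $\sigma$, for every finite irreducible Markovian environment within the bipartite framework of \cite{bhs}. The optimum is taken over finite networks of arbitrary size and with arbitrary rates. It grows only logarithmically with $\sigma$. We also obtain an explicit upper bound that holds for every such network, every $\sigma$ and every time window.

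The logarithm reflects the cost of measuring time, which is familiar from the thermodynamic uncertainty relation \cite{tur,gingrich} and from optimized timers \cite{skinner}. Our upper bounds use a differential form of the inequality of Nishiyama and Hasegawa for the temporal Fisher information \cite{nh}, which we derive from the monotonicity formula of Ito and Dechant \cite{ito}. Passing from Fisher information to mutual information is a known technique in statistics \cite{efroimovich,brunel,aras}. What we add is the reduction of the trajectory problem to a single sojourn, the solution of the resulting optimization problem, and an autonomous network that attains the optimum.

Section \ref{toy} explains the result for two external states. Section \ref{general} states the main theorems and carries out the reduction. The upper bounds are proved in section \ref{single}, and the matching network is constructed in section \ref{recorder}. Sections \ref{low} and \ref{nonmarkov} treat small dissipation and non-Markovian environments, and section \ref{end} lists what remains open.

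\section{Toy model}
\label{toy}

Let the environment switch between two states with rate $\gamma$. The two-state sensor of \cite{bhs} follows a switch after a time of order $1/k_+$. If it makes no false transitions and $k_+\gg\gamma$, its time series carries about $\ln(k_+/\gamma)$ nats per switch. All of this information lies in the times of its jumps. The state of the sensor never holds more than one bit.

To keep the duration $\tau$ of a sojourn, a network must convert it into a state. The following estimate is only heuristic. A weakly biased random walk that produces entropy at rate $\sigma$ measures $\tau$ with variance $2\tau/\sigma$. Since $\tau$ is of order $1/\gamma$, the walk resolves about $\sqrt{\sigma/\gamma}$ different durations. This amounts to $\frac12\ln(\sigma/\gamma)$ nats per switch. Saving the reading and erasing an old one cost only of order $\ln(\sigma/\gamma)$, which is negligible.

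We prove below that no network can improve on this scaling. Storing information at rate $\mathcal R$ about a two-state environment requires
\begin{equation}
\sigma\ge\gamma\left(e^{2\mathcal R/\gamma}-1\right).
\label{toybound}
\end{equation}
For ten bits per switch, the linear bound asks for an entropy production of about $7k_B$ per switch, whereas (\ref{toybound}) asks for more than $10^6k_B$. The uniform walk is not quite optimal. The best counter dissipates quickly at the start of a sojourn and ever more slowly as it lasts.

\section{General framework}
\label{general}

The external process $X_t$ is an irreducible Markov process with $\Omega\ge2$ states, rates $w^{\alpha\beta}$, escape rates $\lambda_\alpha=\sum_{\beta\ne\alpha}w^{\alpha\beta}$ and stationary distribution $P^\alpha$. We set $w^{\alpha\alpha}=0$ and define
\begin{equation}
\gamma=\sum_\alpha P^\alpha\lambda_\alpha,\qquad \nu_\alpha=\frac{P^\alpha\lambda_\alpha}{\gamma},\qquad Q_{\alpha\beta}=\frac{w^{\alpha\beta}}{\lambda_\alpha},\qquad H=-\sum_{\alpha,\beta}\nu_\alpha Q_{\alpha\beta}\ln Q_{\alpha\beta}.
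\end{equation}
Thus $\gamma$ is the mean switching rate. The sequence of visited states has transition matrix $Q$, stationary distribution $\nu$ and entropy $H$ per step. For two states, $H=0$.

A \emph{network} $Y_t$ has finitely many states and jumps from $i$ to $j$ with rate $w^\alpha_{ij}$ while $X_t=\alpha$. We write $L^\alpha$ for the corresponding generator and require that $w^\alpha_{ij}>0$ if and only if $w^\alpha_{ji}>0$. The two processes never jump together, and the external rates do not depend on $Y_t$. The pair is in a steady state $P_i^\alpha$, which need not be unique. After deleting internal states of probability zero, all $P_i^\alpha$ are positive. With $k_B=1$, the entropy production of the network is
\begin{equation}
\sigma=\sum_\alpha\sum_{i\ne j}P_i^\alpha w_{ij}^\alpha\ln\frac{w_{ij}^\alpha}{w_{ji}^\alpha}.
\end{equation}
Adding the external contribution, or resolving several channels between two states, can only increase this quantity \cite{seifert}. Our upper bounds therefore also hold with these conventions.

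The \emph{stored information} and the \emph{storage capacity} are
\begin{equation}
M(T)=I\big(Y_0;X_{[-T,0]}\big),\qquad C(\sigma)=\limsup_{T\to\infty}\frac1T\sup M(T),
\end{equation}
where the supremum is over all networks with entropy production at most $\sigma$. It is taken before the limit because any fixed memory eventually fills up. A sensor together with any finite autonomous device that reads its time series is again a network, so all such readouts are covered.

\begin{theorem}
\label{th1}
For every network and every $T>0$,
\begin{equation}
M(T)\le\ln\Omega+\gamma\left(T+\lambda_{\min}^{-1}\right)\Phi(\sigma/\gamma),\qquad
\Phi(s)=\begin{cases}s,& s\le H,\\ H+\frac12\ln(1+s-H),& s\ge H.\end{cases}
\end{equation}
In particular $C(\sigma)\le\gamma\Phi(\sigma/\gamma)$, which for two external states is (\ref{toybound}).
\end{theorem}

\begin{theorem}
\label{th2}
For every fixed finite irreducible Markovian environment, as $\sigma\to\infty$,
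\begin{equation}
C(\sigma)=\gamma H+\frac\gamma2\ln\frac{\kappa\sigma}{\gamma}+o(1),\qquad \kappa=\frac{e^{2+2\gE}}{16\pi}.
\label{main}
\end{equation}
The same holds with $\liminf$ in the definition of $C$.
\end{theorem}

We begin by describing a typical sojourn. When the environment enters $\alpha$, the network has the distribution $\mu^\alpha$, which then evolves into $p^\alpha(t)$:
\begin{equation}
\mu_i^\alpha=\frac1{\gamma\nu_\alpha}\sum_\beta P_i^\beta w^{\beta\alpha},\qquad p^\alpha(t)=\mu^\alpha e^{tL^\alpha}.
\end{equation}
A related description by sojourns is used in \cite{marzen}. For $\bar p^\alpha_i=P_i^\alpha/P^\alpha$, the stationary master equation and its solution are
\begin{equation}
\bar p^\alpha L^\alpha=\lambda_\alpha(\bar p^\alpha-\mu^\alpha),\qquad \bar p^\alpha=\int_0^\infty\lambda_\alpha e^{-\lambda_\alpha t}p^\alpha(t)\,\d t.
\label{stat}
\end{equation}
Let the label $\alpha$ of the sojourn, its duration $\tau$, the next label $\beta$ and the final internal state $Y=i$ have the joint law
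\begin{equation}
\nu_\alpha Q_{\alpha\beta}\,\lambda_\alpha e^{-\lambda_\alpha\tau}\,p_i^\alpha(\tau).
\label{palm}
\end{equation}
Both $\alpha$ and $\beta$ have the distribution $\nu$. Given $\alpha$, the state $Y$ has the distribution $\bar p^\alpha$, and given $\beta$ it has the distribution $\mu^\beta$. The information written per sojourn is
\begin{equation}
\mathcal J\equiv I(Y;\alpha,\tau|\beta)=I_{\rm c}+\sum_\alpha\nu_\alpha I_\alpha,\qquad I_{\rm c}\equiv I(Y;\alpha|\beta)\le H,
\label{jdef}
\end{equation}
where $I_\alpha$ is the mutual information between $Y$ and $\tau$ at fixed $\alpha$. The mean entropy production of the relaxation during a sojourn is
\begin{equation}
\Sigma_\alpha=\int_0^\infty e^{-\lambda_\alpha t}\sigma_\alpha(t)\,\d t,\qquad
\sigma_\alpha(t)=\sum_{i\neq j}p_i^\alpha(t)w_{ij}^\alpha\ln\frac{p_i^\alpha(t)w_{ij}^\alpha}{p_j^\alpha(t)w_{ji}^\alpha}\ge0 .
\end{equation}

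\begin{lemma}
For every network,
\begin{align}
M(T)&\le\ln\Omega+\gamma\left(T+\lambda_{\min}^{-1}\right)\mathcal J,\label{reduce}\\
\sigma/\gamma&=\mathcal J+\sum_\alpha\nu_\alpha\Sigma_\alpha.\label{balance}
\end{align}
\end{lemma}

\emph{Proof.} Number the sojourns backwards from time zero as $E_k=(\alpha_k,\tau_k)$, where $\tau_0$ is the age of the current one. Sojourn $k$ ends at time $-t_k$, with $t_k=\tau_0+\dots+\tau_{k-1}$, in the internal state $Y^{(k)}$. By stationarity and the Markov property, the joint density of $E_0,\dots,E_k$, $Y^{(k)}=i$ and $Y_0=l$ is
\begin{equation}
\gamma\nu_{\alpha_k}e^{-\lambda_{\alpha_k}\tau_k}p_i^{\alpha_k}(\tau_k)
\Big(\prod_{m<k}w^{\alpha_{m+1}\alpha_m}e^{-\lambda_{\alpha_m}\tau_m}\Big)
\big[e^{\tau_{k-1}L^{\alpha_{k-1}}}\cdots e^{\tau_0L^{\alpha_0}}\big]_{il}.
\end{equation}
Fix $E_0,\dots,E_{k-1}$, with $k\ge1$ and $\alpha_{k-1}=\beta$. Then $(E_k,Y^{(k)})$ has the law (\ref{palm}) conditioned on $\beta$, and $Y_0$ depends on $E_k$ only through $Y^{(k)}$. The information between $Y_0$ and $E_k$ is thus at most $\mathcal J_\beta$, the value of $I(Y;\alpha,\tau)$ at fixed $\beta$.

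The trajectory $X_{[-T,0]}$ is determined by the sojourns with $t_k\le T$, and whether $t_k\le T$ is decided by $E_0,\dots,E_{k-1}$. Revealing these sojourns one by one, the chain rule gives
\begin{equation}
M(T)\le I(Y_0;E_0)+\E\sum_{k\ge1:\,t_k\le T}\mathcal J_{\alpha_{k-1}}.
\end{equation}
The window contains on average $\gamma T\nu_\beta$ switches into $\beta$, so the last term is $\gamma T\mathcal J$. Moreover, $I(Y_0;E_0)\le\ln\Omega+\sum_\alpha P^\alpha I_\alpha$ and $P^\alpha\le\gamma\nu_\alpha/\lambda_{\min}$. This proves (\ref{reduce}).

Let $S$ denote Shannon entropy and put $\phi_\alpha(p)=\sum_{i\ne j}p_iw^\alpha_{ij}\ln(w^\alpha_{ij}/w^\alpha_{ji})$, which is linear in $p$. Then $\sigma_\alpha(t)=\phi_\alpha(p^\alpha(t))+\d S[p^\alpha(t)]/\d t$. Integrating by parts and using (\ref{stat}), we get
\begin{equation}
\Sigma_\alpha+I_\alpha=\phi_\alpha(\bar p^\alpha)/\lambda_\alpha+S[\bar p^\alpha]-S[\mu^\alpha].
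\label{one}
\end{equation}
Averaged with the weights $\nu_\alpha$, the right-hand side becomes $\sigma/\gamma+S(Y|\alpha)-S(Y|\beta)=\sigma/\gamma-I_{\rm c}$. This proves (\ref{balance}). \hfill$\square$

Equation (\ref{balance}) is an analogue, for whole sojourns, of the relation between dissipation and nonpredictive information in \cite{still}. Dropping $\Sigma_\alpha$ recovers the linear bound. We now show that this term is exponentially large in $I_\alpha$.

\section{Information about a single sojourn}
\label{single}

We fix $\alpha$, drop it from the notation and measure time in units of $1/\lambda_\alpha$, which changes neither $I$ nor $\Sigma$. We write $\langle f\rangle=\int_0^\infty e^{-t}f(t)\,\d t$, so that $\Sigma=\langle\sigma(t)\rangle$.

\begin{lemma}
\label{watch}
For every network and every external state,
\begin{equation}
{\rm(a)}\ \ \Sigma\ge2I,\qquad{\rm(b)}\ \ \Sigma+I\ge e^{2I}-1,\qquad{\rm(c)}\ \ e^{2I}\le(\kappa+\delta)\Sigma+b_\delta .
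\end{equation}
In (c), $\delta>0$ is arbitrary and $b_\delta<\infty$ depends only on $\delta$.
\end{lemma}

\emph{Proof.} Let $g_i=\dot p_i/p_i$ and let $F(t)=\sum_ip_ig_i^2$ be the temporal Fisher information. Since every transition has a reverse, $L$ has a strictly positive stationary vector. Since $\mu$ is also positive, the $p_i(t)$ are bounded away from zero and $F$ is bounded. Both $p$ and $\dot p$ solve the master equation, which gives
\begin{equation}
F=\sum_{i<j}(p_iw_{ij}-p_jw_{ji})(g_j-g_i),\qquad
-\dot F=\sum_{i<j}(p_iw_{ij}+p_jw_{ji})(g_j-g_i)^2 .
\end{equation}
The second identity \cite{ito} follows from $\dot F=\sum_j(2g_j\ddot p_j-g_j^2\dot p_j)$. The Cauchy-Schwarz inequality and $(x-y)\ln(x/y)\ge2(x-y)^2/(x+y)$ imply $F^2\le-\dot F\sigma(t)/2$. Hence, for every real $a$,
\begin{equation}
2aF+a^2\dot F\le\sigma(t)/2 .
\label{diff}
\end{equation}
Let $a(t)$ be smooth for $t>0$, tend to zero as $t\to0$ and grow at most linearly. Multiplied by $e^{-t}$, the left-hand side of (\ref{diff}) equals $e^{-t}vF+\d(e^{-t}a^2F)/\d t$, with $v$ as below. Provided that $v\ge0$, integration yields
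\begin{equation}
\langle vF\rangle\le\Sigma/2,\qquad v=2a+a^2-2a\dot a .
\label{hardy}
\end{equation}
The three claims follow from three choices of $a$.

(a) Taking $a=t/2$ gives $\langle WF\rangle\le\Sigma$, with $W=t+t^2/2$. In the coordinate $\theta=\int_0^t W^{-1/2}$, the exponential distribution has density $e^{-U}$ with $U=t-\frac12\ln W$, and
\begin{equation}
\frac{\d^2U}{\d\theta^2}=\frac{\dot W-\ddot W}{2}+\frac{\dot W^2}{4W}=\frac12\Big[1+t+\frac1{t(2+t)}\Big]\ge1 ,
\end{equation}
because $t(1-t)(2+t)\le3/4$. The logarithmic Sobolev inequality \cite{bakry,bobkov} states that, for a probability density $e^{-U}$ on an interval with $U''\ge1$ and a smooth $f>0$, one has $\E f\ln f-\E f\ln\E f\le\frac12\E(f'^2/f)$. We apply it to each $p_i$ and sum over $i$. The result is $I\le\frac12\langle WF\rangle\le\Sigma/2$.

(b) Let $v>0$ be any smooth function such that $\theta=\int v^{-1/2}\d t$ maps $(0,\infty)$ onto $\mathbb R$. The density $e^{-t}\sqrt v$ of $\theta$ has differential entropy and Fisher information
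\begin{equation}
h(\theta)=1-\tfrac12\langle\ln v\rangle,\qquad B(v)=\big\langle v\,(1-\dot v/2v)^2\big\rangle ,
\end{equation}
which we assume finite. Since $\sum_i\dot p_i=0$, the conditional density of $\theta$ given $Y$ has mean Fisher information $B(v)+\langle vF\rangle$. Stam's inequality \cite{stam} states that a smooth density $f$ on $\mathbb R$ obeys $h(f)\ge\frac12\ln[2\pi e/\!\int(f'^2/f)]$. Applying it to the conditional densities and using Jensen's inequality, we obtain Efroimovich's inequality \cite{efroimovich} in the form
\begin{equation}
e^{2I}\le\frac e{2\pi}\,e^{-\langle\ln v\rangle}\big[B(v)+\langle vF\rangle\big].
\label{efro}
\end{equation}
The choice $a=t$ gives $v=t^2$, $B=1$ and $\langle\ln v\rangle=-2\gE$. Therefore
\begin{equation}
e^{2I}\le\frac{e^{1+2\gE}}{4\pi}(\Sigma+2)\le\frac7{10}(\Sigma+2).
\end{equation}
For $I\ge1/3$, this implies $\Sigma+I-e^{2I}+1\ge\frac37e^{2I}+I-1>0$. For $I\le1/3$, convexity, $e^{2/3}<2$ and (a) give $e^{2I}-1\le3I\le\Sigma+I$.

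(c) The optimal weight is built from the modified Bessel functions $K_0$ and $K_1$. The function $zK_1(z)$ decreases from one to zero, so we can define $z(t)$, $V(t)$ and $q_*(t)$ by
\begin{equation}
e^{-t}=[zK_1(z)]^2,\qquad V=z^2,\qquad q_*=\frac1{\dot V}=\frac{K_0(z)}{zK_1(z)} .
\label{bessel}
\end{equation}
Take $a=Vq_*=zK_0/K_1$. The relations $K_0'=-K_1$ and $(zK_1)'=-zK_0$ give $\d t/\d z=2a/z$ and $z\,\d a/\d z=2a+a^2-z^2$. Thus $2a+a^2-2a\dot a=V$. The standard expansions of $K_0$ and $K_1$ show that $t/a\to1$ for $t\to0$ and $t/a\to2$ for $t\to\infty$. Hence (\ref{hardy}) applies, and $\langle VF\rangle\le\Sigma/2$.

Under the average $\langle\cdot\rangle$, the variable $z$ has density $2z^2K_0K_1$. We use the integral \cite{gr}
\begin{equation}
\int_0^\infty z^{x-1}K_0K_\ell\,\d z=\frac{2^{x-3}}{\Gamma(x)}\,\Gamma\Big(\frac{x+\ell}2\Big)^2\,\Gamma\Big(\frac{x-\ell}2\Big)^2,\qquad x>\ell\ge0 .
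\end{equation}
Its value at $\ell=0$, $x=2$ and its derivative with respect to $x$ at $\ell=1$, $x=3$ give
\begin{equation}
\langle q_*\rangle=1,\qquad\langle\ln V\rangle=2\ln2-1-2\gE,\qquad\frac e{4\pi}e^{-\langle\ln V\rangle}=\kappa .
\label{values}
\end{equation}

We apply (\ref{efro}) to the regularized weight $v_\epsilon=(1/V+\epsilon/t^2)^{-1}$. Since $v_\epsilon\le t^2/\epsilon$, the coordinate $\theta$ covers $\mathbb R$. The ratio $\dot v_\epsilon/v_\epsilon$ is a convex combination of $1/a$ and $2/t$, so $t\dot v_\epsilon/v_\epsilon$ is bounded and $B(v_\epsilon)$ is finite. Furthermore, $\langle v_\epsilon F\rangle\le\langle VF\rangle\le\Sigma/2$. Finally, $\langle\ln v_\epsilon\rangle$ is finite and increases to $\langle\ln V\rangle$ as $\epsilon\to0$. Choosing $\epsilon$ small proves (c). \hfill$\square$

We can now complete the upper bounds. Put $s=\sigma/\gamma$ and $\bar I=\sum_\alpha\nu_\alpha I_\alpha$. From (\ref{jdef}), (\ref{balance}), part (b) and Jensen's inequality, $s\ge I_{\rm c}+e^{2\bar I}-1$. Hence
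\begin{equation}
\mathcal J\le I_{\rm c}+\tfrac12\ln(1+s-I_{\rm c}).
\end{equation}
The right-hand side increases with $I_{\rm c}$, and $I_{\rm c}\le\min(s,H)$. Thus $\mathcal J\le\Phi(s)$, and (\ref{reduce}) proves Theorem \ref{th1}. In the same way, part (c) gives $\mathcal J\le H+\frac12\ln[(\kappa+\delta)s+b_\delta]$ for every $\delta>0$. This is the upper bound in Theorem \ref{th2}.

\section{Thermodynamically consistent recorder}
\label{recorder}

We prove the lower bound in Theorem \ref{th2} by combining a counter with a shift register. Every transition has a reverse, and the cost of resetting the counter and of erasing old entries is included in $\sigma$.

Fix $0<\epsilon<1$. Let $q$ be the function $q_*$ of (\ref{bessel}) clipped to the range $[\epsilon,1/\epsilon]$, and extend it by $1/\epsilon$ to $t\le0$. Since $q_*$ diverges at zero and vanishes at infinity, $q$ is Lipschitz on $\mathbb R$. It satisfies
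\begin{equation}
\langle q\rangle\le1+\epsilon,\qquad V_q(t)\equiv\int_0^t\frac{\d u}{q(u)}\le V(t)+\epsilon t\quad(t\ge0).
\label{clip}
\end{equation}
Let $n$ be a large integer. In this section, the constants $c$ and the error terms for $n\to\infty$ depend only on $\epsilon$ and on the environment. In particular, they do not depend on the length of the register.

\emph{The counter.} For $m\in\mathbb Z$, define the reading $x_m$ by $\int_0^{x_m}q=m/n^2$, and put $\Delta_m=x_{m+1}-x_m$. Both $\Delta_m$ and $\Delta_{m-1}$ equal $1/[n^2q(x_m)]+O(n^{-4})$. The counter starts at $m=0$, steps up with rate $r_me^{1/n}$ and steps down with rate $r_m$, where
\begin{equation}
r_m=\big(e^{1/n}\Delta_m-\Delta_{m-1}\big)^{-1}=n^3q(x_m)\,[1+O(1/n)].
\end{equation}
With this choice the reading $x(t)$ has drift exactly one. The error $D_t=x(t)-t$ is a martingale with jumps $O(n^{-2})$ and variance rate
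\begin{equation}
r_m\big(e^{1/n}\Delta_m^2+\Delta_{m-1}^2\big)=\frac{2+O(1/n)}{n\,q(x_m)} .
\label{varrate}
\end{equation}
It follows that $\E D_t^2\le ct/n$ and $\d\E D_t^4/\d t\le c(\E D_t^2+n^{-4})/n$. Inserting $|1/q(x(u))-1/q(u)|\le c|D_u|$ into the time integral of (\ref{varrate}), and using $V_q(t)\ge\epsilon t$, we find
\begin{equation}
\E D_t^2\le\frac2nV_q(t)\Big[1+c\sqrt{(1+t)/n}\Big],\qquad\E D_t^4\le\frac{c(1+t)^2}{n^2}.
\label{moments}
\end{equation}

We make the counter finite by omitting the steps that leave $|m|\le n^3$. At the two ends, $\epsilon n\le|x_m|\le n/\epsilon$. Let $\tau$ be an independent exponential time of mean one, and let $\hat\tau$ be the reading of the finite counter at time $\tau$. The two counters agree until an end is reached. This happens before $\tau$ only if $\tau>\epsilon n/2$ or $\sup_{t\le\tau}|D_t|\ge\epsilon n/2$, which has probability $O(n^{-6})$ by Doob's inequality and (\ref{moments}). Since $|\hat\tau-\tau|\le n/\epsilon+\tau$, this event contributes $O(n^{-3})$ to the second and third absolute moments of $\hat\tau-\tau$. With $U(x)=V_q(\max(x,0))+\epsilon$, we conclude that
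\begin{equation}
\E|\hat\tau-\tau|^3=O(n^{-3/2}),\qquad\E\frac{(\hat\tau-\tau)^2}{U(\tau)}\le\frac{2+o(1)}n .
\label{error}
\end{equation}

We bound the conditional entropy of $\tau$ by its cross entropy with a Gaussian of mean $\hat\tau$ and variance $2U(\hat\tau)/n$:
\begin{equation}
h(\tau|\hat\tau)\le\frac12\E\ln\frac{4\pi U(\hat\tau)}n+\frac n4\E\frac{(\hat\tau-\tau)^2}{U(\hat\tau)} .
\end{equation}
The functions $\ln U$ and $1/U$ are Lipschitz. By (\ref{error}), replacing $U(\hat\tau)$ with $U(\tau)$ therefore changes the right-hand side by $o(1)$. Since $h(\tau)=1$,
\begin{equation}
I^{(n)}\equiv I(\hat\tau;\tau)\ge\frac12\ln\frac{en}{4\pi}-\frac12\langle\ln U\rangle-o(1).
\label{counterinfo}
\end{equation}

The \emph{heat} of a path is the sum of $\ln(w_{ij}^\alpha/w_{ji}^\alpha)$ over its internal jumps. For any path of the counter from $0$ to $m$, it equals
\begin{equation}
G(m)=\frac mn-\ln\frac{r_m}{r_0}=n\int_0^{x_m}q+O(1).
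\end{equation}
Thus $G=O(n^2)$. By (\ref{error}) and $\E\int_0^\tau q=\langle q\rangle$, its mean at time $\tau$ is $n\langle q\rangle+O(\sqrt n)$.

\emph{The network.} A cell is a pair $(\alpha,m)$ of a label and a counter state. Let $\A$ be the set of cells, so that $|\A|=\Omega(2n^3+1)$. An internal state is a word of $N+1\ge2$ cells. We write $\mathbf b$ for a word of $N$ cells and $\zeta$ for a single cell. While $X_t=\alpha$, the only transitions are
\begin{equation}
(\alpha,m)\,\mathbf b\xrightleftharpoons[\lambda_\alpha r_{m+1}]{\lambda_\alpha r_me^{1/n}}(\alpha,m+1)\,\mathbf b,\qquad\qquad
\mathbf b\,\zeta\xrightleftharpoons[n^{-3}/|\A|]{n^6}(\alpha,0)\,\mathbf b .
\label{scheme}
\end{equation}
The second reaction, the \emph{shift}, is present only if the first label of $\mathbf b$ differs from $\alpha$. In words, the first cell counts as long as its label agrees with the environment. After a switch, a fresh cell is put in front and the oldest cell is discarded.

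Shifts with two alternating labels lead from any word to one fixed word. The joint process is therefore irreducible. At fixed $\alpha$, each connected component of (\ref{scheme}) is a tree. It consists of the chain $(\alpha,m)\mathbf b$ for one $\mathbf b$ and, if the shift is present, the leaves $\mathbf b\zeta$ attached to $m=0$. The heat of a sojourn thus depends only on its initial and final states, and it is always $O(n^2)$.

\emph{Regular sojourns.} To each sojourn $k$ we attach three independent objects: an exponential time $d_k$ with rate $n^6$, a Poisson process with rate $n^{-3}$, and a trajectory $\xi_k$ of the finite counter with its rates multiplied by $\lambda_{\alpha_k}$. We realize the dynamics so that backward shifts occur only at the Poisson points. If the sojourn begins with a first label other than $\alpha_k$, the first shift occurs after the time $d_k$, and the new cell then follows $\xi_k$ until the next Poisson point. The ideal record of the sojourn is $Z_k=(\alpha_k,\xi_k(\tau_k))$.

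Call the sojourn \emph{clean} if $d_k<\tau_k$, it contains no Poisson point, and $\xi_k$ does not jump in $[\tau_k-d_k,\tau_k]$. The counter rates are $O(n^3)$, so this fails with probability $O(n^{-3})$. A clean sojourn ends with the first label equal to $\alpha_k$, whatever its initial state. Call sojourn $k$ \emph{regular} if both it and its predecessor $k+1$ are clean. A regular sojourn contains exactly one shift and takes a word $\mathbf b\zeta$ to $Z_k\mathbf b$.

\emph{Entropy production.} The heat of a regular sojourn is $\ln(n^9|\A|)+G(\xi_k(\tau_k))$. Irregular sojourns change the mean by $O(n^{-3})\,O(n^2)$. The mean heat of every sojourn is hence $n\langle q\rangle+O(\sqrt n)$. By the ergodic theorem, the heat per unit time converges to $\sigma$ and the number of sojourns per unit time converges to $\gamma$. Bounded convergence then gives
\begin{equation}
\sigma/\gamma=n\langle q\rangle+O(\sqrt n),
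\label{cost}
\end{equation}
uniformly in $N$.

\emph{Stored information.} An irregular sojourn can displace the whole record, so we must bound the information lost in this way. Let $R_k$ be a blank symbol if sojourn $k$ is regular. Otherwise, let $R_k$ consist of $Z_k$ and the first cell of the word at the beginning of the sojourn. This variable takes at most $|\A|^2+1$ values and is blank with probability $1-O(n^{-3})$. Hence $S(R_k)=o(1)$, uniformly in $k$ and $N$.

We claim that $R_k$ and the first $\ell\ge1$ cells at the end of sojourn $k$ determine $Z_k$ and the first $\ell-1$ cells at its beginning. For a regular sojourn this is immediate. Otherwise, $R_k$ contains $Z_k$ and thus $\alpha_k$. The initial and final words lie in the same tree, so each has the form $(\alpha_k,m)\mathbf b$ or $\mathbf b\zeta$ with the same $\mathbf b$. The first cell of each word is known and tells which form it has. The final word then supplies the first $\ell-1$ cells of $\mathbf b$, which proves the claim.

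By induction, $Y_0$ and $R_0,\dots,R_N$ determine $\mathbf Z=(Z_0,\dots,Z_N)$. Given the labels, the pairs $(\tau_k,Z_k)$ are independent, and each has mutual information $I^{(n)}$. For $\mathbf E=(E_0,\dots,E_N)$, we obtain
\begin{equation}
I(Y_0;\mathbf E)\ge I(\mathbf Z;\mathbf E)-S(\mathbf Z|Y_0)\ge S(\alpha_0,\dots,\alpha_N)+(N+1)\big[I^{(n)}-o(1)\big].
\end{equation}
The entropy of the labels, divided by $N$, tends to $H$ as $N\to\infty$. If the window contains at least $N+1$ switches, then $\mathbf E$ is a function of $X_{[-T,0]}$. Therefore
\begin{equation}
M(T)\ge I(Y_0;\mathbf E)-\Pr(t_{N+1}>T)\,(N+1)\ln|\A| .
\end{equation}
Choose $N=\lfloor(1-\delta)\gamma T\rfloor$, so that this probability vanishes for $T\to\infty$. Letting $T\to\infty$ and then $\delta\to0$ at fixed $n$, we see that these networks reach the storage rate $\gamma[H+I^{(n)}-o(1)]$.

Finally, given a large budget $s=\sigma/\gamma$, take $n=\lfloor s/(1+2\epsilon)\rfloor$. By (\ref{clip}) and (\ref{cost}), the budget is respected for all $N$. Equation (\ref{counterinfo}) gives
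\begin{equation}
\liminf_{s\to\infty}\Big[\frac{C(\gamma s)}\gamma-H-\frac12\ln s\Big]\ge\frac12\ln\frac e{4\pi(1+2\epsilon)}-\frac12\big\langle\ln(V+\epsilon t+\epsilon)\big\rangle .
\end{equation}
For $\epsilon\to0$, the right-hand side tends to $\frac12\ln\kappa$, by monotone convergence and (\ref{values}). This completes the proof of Theorem \ref{th2}. \hfill$\square$

\section{Stored information close to equilibrium}
\label{low}

An equilibrium network can have a positive rate of mutual information \cite{bhs}, but $C(0)=0$, in agreement with \cite{bo}. One may ask whether a network at small $\sigma$ can approach the Landauer cost of one unit of entropy per stored nat. In a fixed finite Markovian environment it cannot.

\begin{theorem}
For every finite irreducible Markovian environment there are constants $c_1>0$ and $c_2<1$ such that, for all $\sigma\geq0$,
\begin{equation}
c_1\gamma\ln(1+\sigma/\gamma)\le C(\sigma)\le c_2\,\sigma .
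\end{equation}
If $H=0$, in particular for two external states, one can take $c_2=1/3$.
\end{theorem}

\emph{Proof.} For the lower bound, recall that networks need not be connected. Adding an isolated internal state with stationary probability $1-f$ multiplies both $\sigma$ and $M(T)$ by $f$. Thus $C(f\sigma)\ge fC(\sigma)$ for $0\le f\le1$. Together with Theorem \ref{th2}, this gives $c_1$.

For the upper bound, (\ref{balance}) and Lemma \ref{watch}(a) give $s\ge I_{\rm c}+3\bar I$, so that
\begin{equation}
\mathcal J\le\tfrac13s+\tfrac23I_{\rm c}.
\label{third}
\end{equation}
In view of (\ref{reduce}), this settles the case $H=0$. In general, we must bound $I_{\rm c}/s$ away from one. The entropy production rate of $L^\alpha$ is nonnegative at the distribution $\bar p^\alpha$. By (\ref{stat}), this means that $\phi_\alpha(\bar p^\alpha)/\lambda_\alpha\ge\sum_i(\bar p_i^\alpha-\mu_i^\alpha)\ln\bar p_i^\alpha$. Equations (\ref{one}) and (\ref{balance}) then give
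\begin{equation}
s\ge I_{\rm c}+\mathcal D,\qquad\mathcal D\equiv\sum_{\alpha,i}\nu_\alpha\mu_i^\alpha\ln(\mu_i^\alpha/\bar p_i^\alpha),
\end{equation}
which is a form of the learning-rate bound \cite{learning}.

Put $\rho_i=\sum_\alpha\nu_\alpha\bar p_i^\alpha$. We have $\mu^\beta=\sum_\alpha Q^*_{\beta\alpha}\bar p^\alpha$, where $Q^*_{\beta\alpha}=\nu_\alpha Q_{\alpha\beta}/\nu_\beta$ is an irreducible stochastic matrix. The kernel of $1-Q^*$ consists of the constant vectors. Hence there is a constant $c$, depending only on $Q$, such that $\sum_\alpha\nu_\alpha(\bar p_i^\alpha-\rho_i)^2\le c\sum_\alpha\nu_\alpha(\bar p_i^\alpha-\mu_i^\alpha)^2$ for every $i$. Consequently,
\begin{equation}
I_{\rm c}\le I(Y;\alpha)\le\sum_{\alpha,i}\nu_\alpha\frac{(\bar p_i^\alpha-\rho_i)^2}{\rho_i}\le c\sum_{\alpha,i}\nu_\alpha\frac{(\bar p_i^\alpha-\mu_i^\alpha)^2}{\rho_i}\le\frac{2c}{\nu_{\min}}\,\mathcal D .
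\end{equation}
The last step uses $x\ln(x/y)-x+y\ge(x-y)^2/[2\max(x,y)]$ and $\bar p_i^\alpha,\mu_i^\alpha\le\rho_i/\nu_{\min}$. Thus $I_{\rm c}\le2cs/(2c+\nu_{\min})$, and (\ref{third}) gives $c_2<1$. \hfill$\square$

\section{Non-Markovian environments}
\label{nonmarkov}

The constant $\kappa$ was derived for exponential sojourn times, but the logarithmic upper bound is more general. Let $E_k=(\alpha_k,\tau_k)$, $k\in\mathbb Z$, be any stationary sequence of complete sojourns with $\Omega$ labels and mean duration $1/\gamma$, numbered backwards as before. Let $\mathcal G_k$ denote all these variables except $\tau_k$. Given the external trajectory, the network evolves with the rates $w_{ij}^\alpha$, and its distribution at any time depends only on the past of this trajectory. We assume that the sequence $(E_k,Y^{(k)})$ is stationary, and we write $\sigma/\gamma$ for the mean heat per sojourn.

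\begin{theorem}
Suppose that $u_k=\ln\tau_k$ has finite differential entropy $h_u$. Suppose also that, given $\mathcal G_k$, it has a smooth density on $\mathbb R$ whose Fisher information has finite mean $B$. Then, for every network and every $N$,
\begin{equation}
\frac1NI\big(Y^{(0)};E_0,\dots,E_{N-1}\big)\le\ln\Omega+h_u+\frac12\ln\frac{B+\sigma/2\gamma}{2\pi e}.
\end{equation}
\end{theorem}

\emph{Proof.} Given $\mathcal G_k$, the variable $Y^{(k)}$ is the state at time $\tau_k$ of a process with constant rates, whose initial distribution does not depend on $\tau_k$. Its Fisher information about $u_k$ is
\begin{equation}
\tau_k^2F(\tau_k)\le\frac12\int_0^{\tau_k}\sigma(t)\,\d t .
\end{equation}
This is the bound of \cite{nh}, which is also obtained by integrating (\ref{diff}) with $a=t$. Zeros in the initial distribution do no harm, since the support is constant for $t>0$ and $t^2F\to0$ as $t\to0$. The integral has mean $\sigma/\gamma$, because by stationarity the Shannon entropies at the two ends of a sojourn have equal means. As in the derivation of (\ref{efro}), Stam's inequality gives
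\begin{equation}
h\big(u_k\,\big|\,Y^{(k)},\mathcal G_k\big)\ge\frac12\ln\frac{2\pi e}{B+\sigma/2\gamma}.
\end{equation}
Given $Y^{(k)}$ and $\mathcal G_k$, the state $Y^{(0)}$ is independent of $u_k$. Since conditioning reduces entropy, the same lower bound holds for the entropy of $u_k$ given $Y^{(0)}$, the labels $\alpha_0,\dots,\alpha_{N-1}$ and $u_0,\dots,u_{k-1}$. The claim follows from the chain rule, with the labels contributing at most $N\ln\Omega$. \hfill$\square$

\section{Conclusion}
\label{end}

The negative result of \cite{bhs} remains valid for the information in the time series of a sensor. A universal thermodynamic bound appears once this information has to be kept in a physical state. In a two-state environment, a sensor and a readout that retains its full rate of mutual information $\mathcal R$ must together dissipate at least $\gamma(e^{2\mathcal R/\gamma}-1)$, even if the sensor alone is in equilibrium. For every finite irreducible Markovian environment, equation (\ref{main}) gives the exact trade-off at large dissipation. In the optimal network almost all of the entropy is produced in measuring durations, and erasure accounts for a vanishing fraction.

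Several questions remain open. We have not determined $C(\sigma)$ at finite $\sigma$. In particular, for two external states the minimal cost per nat is finite and at least three, but its value is unknown. Our optimal network needs many states and widely separated rates, so that restrictions on either may lower the capacity, although the upper bounds continue to hold. Finally, our proofs require that the network does not act back on its environment, which excludes the allosteric models discussed in \cite{bhs}.

\end{document}
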